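\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\mbox{$\square$}}
\newcommand{\x}{{\bf x}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Pa}{{\bf Pa}}
\newcommand{\cS}{{\cal S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Characterization of Model Averaging over Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Heckerman and Geiger showed that the marginal likelihood of any
Bayesian-network structure can be computed from the marginal likelihoods
that one Dirichlet prior assigns to the data on subsets of the variables.
We ask what other marginal likelihoods can be computed from these numbers.
We show that a continuous function of the subset marginal likelihoods obeys
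the rules of probability for every Dirichlet prior if and only if it is an
average, with fixed weights, over Bayesian-network structures. We assume no
graph, no conditional independence, and no functional form. The result
holds for any fixed set of discrete variables, including binary ones. Thus,
directed acyclic graphs, structure priors, and the usual parameter priors
all follow from a sufficiency postulate. We also characterize the products
of subset marginal likelihoods whose predictions sum to at most one. With
four or more variables, a non-Shannon information inequality yields such a
product that exceeds every model average by an unbounded factor.
\end{abstract}

\section{Introduction} \label{sec:intro}

A Bayesian network describes a joint distribution by a directed acyclic
graph and a conditional distribution for each node. Bayesian methods for
learning these networks begin with the decision to use such graphs as
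hypotheses. In this paper, we derive that decision from assumptions that do
not mention graphs.

Let $X_1,\ldots,X_n$ be discrete variables, where $X_i$ has the states
$1,\ldots,r_i$ and $r_i\ge2$. The numbers $n$ and $r_i$ are fixed
throughout. Let $V=\{1,\ldots,n\}$. A {\em case} $\x$ assigns a state to
every variable, and $\x_Y$ is its restriction to $Y\subseteq V$. A
{\em sample} $D$ is a sequence of $m$ cases, $D^Y$ is its restriction to
$Y$, and $N(\x)$ is the number of times that $\x$ occurs in $D$. We write
$\Delta$ for the set of strictly positive joint distributions, and
$u(\x_Y)$ and $N(\x_Y)$ for marginal probabilities and counts.

Suppose that a user assesses an effective sample size $\alpha>0$ and a
prior network with joint distribution $q\in\Delta$. These assessments define
a Dirichlet prior, with parameters $\alpha q(\x)$, for the hypothesis
$S_c^h$ that the joint distribution is unrestricted. Under this prior, the
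data on a subset $Y$ have the marginal likelihood
\begin{equation} \label{eq:t}
t_Y(D)=p(D^Y|S_c^h)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+m)}
\prod_{\x_Y}\frac{\Gamma(\alpha q(\x_Y)+N(\x_Y))}{\Gamma(\alpha q(\x_Y))},
\end{equation}
with $t_\emptyset=1$. Now let $S$ be a {\em structure}, that is, a directed
acyclic graph on $V$, with parent sets $\Pa_i$. Let $S^h$ be the hypothesis
that the joint distribution factors according to $S$. From parameter
independence, modularity, and likelihood equivalence, Heckerman and Geiger
(1995, Theorem 5) derive the formula
\begin{equation} \label{eq:be}
p(D|S^h)=\prod_{i=1}^n\frac{t_{\Pa_i\cup\{i\}}(D)}{t_{\Pa_i}(D)}.
\end{equation}
This is the BDe score of Heckerman et al.\ (1995). Equation~\ref{eq:be}
uses the data and the user's assessments only through the numbers $t_Y(D)$.
So does any model average
\begin{equation} \label{eq:avg}
\sum_S\pi_S\,p(D|S^h)
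\end{equation}
whose weights $\pi_S$ are fixed in advance.

It is natural to ask whether there is any other way to turn the numbers
$t_Y(D)$ into a probability for $D$. Any such rule would give a method of
learning that needs the same assessments and the same statistics as
Equation~\ref{eq:be}, and that might reach beyond Bayesian networks. Our
main result, Theorem~\ref{thm:main}, says that the averages in
Equation~\ref{eq:avg} are the only continuous rules of this kind. One
consequence is that marginal likelihoods of single variables and pairs can
be combined coherently only by averaging over forests.

The characterizations closest to ours take the graphs as given. Geiger and
Heckerman (1997, 2002) and Rusakov and Geiger (2001) start from the
structures and determine the possible priors for a complete structure. We
go in the opposite direction, from the prior for a complete structure to
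the structures. Guo et al.\ (2023) derive independent local parameters from
exchangeability, but they assume conditional independencies specified by a
graph. To our knowledge, the set of model averages has not been
characterized before.

Sections~\ref{sec:eg} and \ref{sec:ass} give examples and assumptions, and
Sections~\ref{sec:prod} through \ref{sec:prior} contain the proof. In
Section~\ref{sec:sub}, we allow a rule to lose probability mass, as codes
and test supermartingales may. We find that model averages then fail to
dominate all rules, because of information inequalities that do not follow
from Shannon's.

\section{Examples} \label{sec:eg}

We first fix notation. Let $d=2^n-1$, and index the coordinates of $\R^d$
by the nonempty subsets of $V$. Products, scalar powers, exponentials, and
logarithms of vectors are taken coordinatewise. For a vector $c\in\R^d$, we
write $t^c=\prod_Yt_Y^{c_Y}$. Let $\delta_Y$ be the unit vector for $Y$,
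with $\delta_\emptyset=0$. Equation~\ref{eq:be} then reads
$p(D|S^h)=t(D)^{c^S}$, where
\[
c^S=\sum_{i=1}^n\left(\delta_{\Pa_i\cup\{i\}}-\delta_{\Pa_i}\right).
\]
Up to a sign and a translation, $c^S$ is the standard imset of $S$. Two
structures have the same vector if and only if they are independence
equivalent (Studen\'y, 2005, Corollary 7.1). Let $\cS$ contain one
structure from each equivalence class.

For $u\in\Delta$ and a case $\x$, let $u[\x]\in\R^d$ be the vector of
marginal probabilities $u(\x_Y)$. The function
\[
u_S(\x)=u[\x]^{c^S}=\prod_{i=1}^nu(x_i|\x_{\Pa_i})
\]
is again a distribution in $\Delta$. By Equation~\ref{eq:t}, appending a
case to a sample gives
\begin{equation} \label{eq:update}
t(D,\x)=t(D)\;u_D[\x],\qquad u_D=\frac{\alpha q+N}{\alpha+m}.
\end{equation}

Our first example is the model average. Equation~\ref{eq:update} implies
that $\sum_\x t(D,\x)^{c^S}=t(D)^{c^S}$. Hence the probabilities that a
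model average assigns to samples of different sizes are consistent.

The second example is a {\em product rule} $t^c$ with arbitrary real
exponents. For three variables, the rule $(t_{12}t_{13}t_{23})^{1/2}$ is an
analogue of a pairwise composite likelihood (Varin et al., 2011). Andrews et
al.\ (2022) and Hu and Evans (2022) construct exponents for ancestral
graphs. We shall see that a product rule is consistent only when $c=c^S$
for some $S$.

The third example lets the weights of an average depend on the data. For
two variables, consider
\[
t_1\cdot t_{12}+(1-t_1)\cdot t_1t_2.
\]
Summing over the observations of $X_2$ gives $t_1$. Thus, for every prior
and every $m$, this rule is a probability distribution on samples of size
$m$. Theorem~\ref{thm:main} implies that these distributions are not
consistent with one another. So normalization at each sample size would be
too weak an assumption for our purpose.

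\section{Assumptions} \label{sec:ass}

A {\em rule} assigns a number $Q(D|\alpha,q)$ to every sample, for every
$\alpha>0$ and $q\in\Delta$. Our first assumption is that these numbers are
probabilities.

\begin{assumption}[Coherence] \label{ass:coh}
For every $\alpha$ and $q$, the function $Q(\cdot|\alpha,q)$ is
nonnegative, equals one at the empty sample, and satisfies
\[
\sum_\x Q(D,\x|\alpha,q)=Q(D|\alpha,q)\quad\mbox{for all $D$.}
\]
\end{assumption}

The second assumption isolates the property of Equation~\ref{eq:be} that we
noted in the introduction. Let $T\subset\R^d$ be the set of all vectors
$t(D)$ that arise from some $\alpha$, some $q$, and some nonempty sample.

\begin{assumption}[Subset Sufficiency] \label{ass:suf}
There is a function $F$ on $T$ such that $Q(D|\alpha,q)=F(t(D))$ for all
$\alpha$, $q$, and nonempty $D$.
\end{assumption}

\begin{assumption}[Continuity] \label{ass:cont}
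The function $F$ is continuous.
\end{assumption}

Assumption~\ref{ass:suf} is in the tradition of Johnson's sufficientness
postulate (Zabell, 1982). It also resembles the condition under which the
opinions of several experts must be pooled linearly (Acz\'el and Wagner,
1980; McConway, 1981). Here, however, each expert sees only some of the
variables.

For a fixed sufficient statistic, representation theorems are given by
Diaconis and Freedman (1984), Ressel (1985), and Lauritzen (1988). They do
not settle our question. If the numbers $\alpha q(\x)$ are algebraically
independent, then $t_V(D)$ alone determines the counts $N$. For one such
prior, Assumption~\ref{ass:suf} says only that the cases are exchangeable.
The content of the assumption is that the same $F$ serves for all priors,
as it does in Equation~\ref{eq:be}.

\begin{theorem} \label{thm:main}
A rule satisfies Assumptions~\ref{ass:coh} through \ref{ass:cont} if and
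only if there is a probability distribution $\pi$ on $\cS$ such that
\[
Q(D|\alpha,q)=\sum_{S\in\cS}\pi_S\,p(D|S^h)
\]
for all $\alpha$, $q$, and $D$. The distribution $\pi$ is unique.
\end{theorem}

We verified in Section~\ref{sec:eg} that model averages are coherent, and
they clearly satisfy the other two assumptions. To prepare for the
converse, we describe the set $T$. We always put $t_\emptyset=1$, and
$y_\emptyset=0$ for vectors $y$ on the logarithmic scale. Define the open
convex cone
\[
K=\{y\in\R^d:\ y_Y>y_Z\mbox{ whenever }Y\subsetneq Z\subseteq V\}.
\]
For $R\subseteq V$, let $y^R$ be the vector with coordinates
$y^R_Y=y_{Y\cap R}$. Let $\one$ be the case $(1,\ldots,1)$, and let
$R(\x)=\{i:x_i=1\}$.

\begin{lemma} \label{lem:T}
The set $T$ is open and closed under products, and $\log T\subseteq K$.
There is an affine map $t\mapsto u_t$ from $T$ to $\Delta$ such that
$u_t[\one]=t$. For each $y\in K$, we have $e^{ky}\in T$ for all large $k$,
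and
\begin{equation} \label{eq:trop}
\lim_{k\to\infty}\frac1k\log u_{e^{ky}}[\x]=y^{R(\x)}.
\end{equation}
\end{lemma}

\noindent{\bf Proof:} Let $T'$ be the open set on which
\[
P_t(R)=\sum_{Z\supseteq R}(-1)^{|Z\setminus R|}t_Z>0
\quad\mbox{for all }R\subseteq V.
\]
By inclusion and exclusion, $t\in T'$ if and only if there is a random
subset of $V$, taking every value with positive probability, that contains
each $Y$ with probability $t_Y$. Its distribution is $P_t$. Thus
$\log T'\subseteq K$. Intersecting two independent random subsets shows
that $T'$ is closed under products.

Given a nonempty sample $D$, draw a sample of the same size from
$p(\cdot|S_c^h)$, and consider the set of variables on which the two samples
agree. This random set shows that $T\subseteq T'$. Conversely, given
$t\in T'$, define $u_t$ as follows. Draw $R$ from $P_t$, set $X_i=1$ for
$i\in R$, and draw each other $X_i$ independently and uniformly from
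$\{2,\ldots,r_i\}$. With $R=R(\x)$, we obtain
\begin{equation} \label{eq:ut}
u_t(\x_Y)=\frac{\ell_{R,Y}(t)}{\prod_{i\in Y\setminus R}(r_i-1)},\qquad
\ell_{R,Y}(t)=\sum_{Y\cap R\subseteq Z\subseteq Y}(-1)^{|Z\setminus R|}t_Z.
\end{equation}
In particular, $u_t[\one]=t$. So $t=t(D)$ when $q=u_t$ and $D$ is the
single case $\one$, and therefore $T=T'$. Finally, let $t=e^{ky}$ with
$y\in K$. As $k\to\infty$, each of the sums $P_t(R)$ and $\ell_{R,Y}(t)$ is
asymptotic to its term with the smallest set $Z$. This gives the last two
claims. \qed

\medskip
The proof shows that Assumption~\ref{ass:cont} is mild: it says only that
the prediction for the first case depends continuously on the prior
network.

We also use the following coordinates. Every $y\in\R^d$ has a unique
expansion $y_Y=\sum_{\emptyset\ne A\subseteq Y}\eta_A$, and we call the
$\eta_A$ the {\em interactions} of $y$. The vector $y^R$ has interactions
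$\eta_A$ for $A\subseteq R$ and zero otherwise. The matrix of the relation
$A\subseteq R$ on nonempty sets is triangular with unit diagonal.
Consequently, if no interaction of $y$ vanishes, then the vectors $y^R$
span $\R^d$.

\section{The Coherence of Product Rules} \label{sec:prod}

By Equation~\ref{eq:update}, the product rule $t^c$ is coherent if and only
if
\begin{equation} \label{eq:norm}
\sum_\x u[\x]^c=1
\end{equation}
for all $u\in\Delta$. Our proof of Theorem~\ref{thm:main} reduces general
rules to this equation, so we solve it first. Identities of this type, with
general linear forms in place of marginals, describe the models that have
rational maximum-likelihood estimators (Huh, 2014; Duarte et al., 2021).

\begin{lemma} \label{lem:prod}
If $c\in\R^d$ satisfies Equation~\ref{eq:norm} on a nonempty open subset of
$\Delta$, then $c=c^S$ for some structure $S$.
\end{lemma}

\noindent{\bf Proof:} The sum is analytic in $u$, so
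Equation~\ref{eq:norm} holds on all of $\Delta$. For nonempty $A$, put
$\gamma_A=\sum_{Y\supseteq A}c_Y$. When $u$ is a product distribution, the
equation becomes
\[
\prod_{i=1}^n\sum_{x_i}u(x_i)^{\gamma_{\{i\}}}=1.
\]
Each factor must be constant. A factor is strictly convex or strictly
concave unless its exponent is 0 or 1, in which case it equals $r_i$ or 1,
respectively. Hence $\gamma_{\{i\}}=1$ for all $i$. This proves the lemma
for $n=1$, and we proceed by induction on $n$.

Take $u=u_t$. The factors $r_i-1$ in Equation~\ref{eq:ut} cancel against
the number of cases with a given $R(\x)$, and we obtain
\begin{equation} \label{eq:bin}
\sum_{R\subseteq V}\ \prod_Y\ell_{R,Y}(t)^{c_Y}=1,\qquad t\in T.
\end{equation}
This is Equation~\ref{eq:norm} for binary variables. Applying it to the
binary distribution $2^{-n}(1+\epsilon\prod_{i\in A}(-1)^{x_i})$, we get
\[
(1+\epsilon)^{\gamma_A}+(1-\epsilon)^{\gamma_A}=2,\qquad|\epsilon|<1.
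\]
Thus $\gamma_A\in\{0,1\}$. By M\"obius inversion, every $c_Y$ is an
integer, and Equation~\ref{eq:bin} is an identity of rational functions.

Let ${\cal A}$ consist of the sets that are maximal under inclusion among
those with $c_Y<0$. Suppose that these sets cover $V$. Substitute
$t_Y=\epsilon$ for all $Y\in{\cal A}$, and leave the other coordinates as
indeterminates. If $Y\subseteq R$, then $\ell_{R,Y}=t_Y$. If
$Y\not\subseteq R$, then $\ell_{R,Y}$ involves two distinct comparable
sets. They cannot both belong to ${\cal A}$, so $\ell_{R,Y}$ does not
vanish at $\epsilon=0$. Therefore, the term for $R$ in
Equation~\ref{eq:bin} has order
\[
\sum_{Y\in{\cal A},\ Y\subseteq R}c_Y
\]
at $\epsilon=0$. For $R=V$, this order is negative and strictly smaller
than for any other $R$. The sum then has a pole, which is a contradiction.

So some $s\in V$ lies in no set with a negative exponent. Because
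$\gamma_{\{s\}}=1$ and the exponents are integers, $s$ lies in exactly one
set with a nonzero exponent, say $P\cup\{s\}$ with $s\notin P$, and that
exponent is one. Summing over $x_s$ in Equation~\ref{eq:norm} shows that
$c-\delta_{P\cup\{s\}}+\delta_P$ satisfies the same equation for the
variables $V\setminus\{s\}$. By induction, it is the vector of a structure
on these variables. Adding the node $s$ with parents $P$ gives the desired
structure. \qed

\medskip
The numbers $\gamma_A$ form the characteristic imset of Studen\'y et al.\
(2010). Once they are known to be integers, the proof could also be
completed with the description of standard imsets as the lattice points of
a polyhedron, due to Studen\'y and Haws (2011).

\section{A Bound for Coherent Rules} \label{sec:bound}

In this section and the next, $F$ is the function of a rule that satisfies
Assumptions~\ref{ass:coh} through \ref{ass:cont}. Here we show that $F$
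never exceeds the marginal likelihood of the best structure. The idea is to
study the exponential rate of decay of $F$. This rate is locally convex,
and its gradient must solve Equation~\ref{eq:norm}.

Let $\nu$ be a nonnegative vector indexed by cases. For $u\in\Delta$ and a
distribution $\theta$, possibly with zeros, define
\[
L_u\nu=\sum_\x\nu(\x)\log u[\x],\qquad
\theta^\nu=\prod_\x\theta(\x)^{\nu(\x)},
\]
where $0^0=1$. Note that $L_u\nu\in K$ when $\nu\ne0$, and that
\begin{equation} \label{eq:uS}
(u_S)^\nu=\exp(c^S\cdot L_u\nu).
\end{equation}
We write $\delta_\x$ for the count vector of the single case $\x$.

\begin{lemma} \label{lem:mu}
For each $u\in\Delta$, there is a unique probability measure $\mu_u$ on the
closure of $\Delta$ such that
\begin{equation} \label{eq:mu}
F(e^{L_uN})=\int\theta^N\,d\mu_u(\theta)
\end{equation}
for every nonzero count vector $N$. The map $u\mapsto\mu_u$ is weakly
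continuous.
\end{lemma}

\noindent{\bf Proof:} Take $q=u$, and let $\alpha\to\infty$. By
Equation~\ref{eq:update}, $t(D)$ converges to $e^{L_uN}$, which lies in $T$
because $T$ is closed under products. By continuity, $Q(D|\alpha,u)$
converges to $F(e^{L_uN})$. The limit is coherent and depends only on the
counts, so de Finetti's theorem gives $\mu_u$. The moments of $\mu_u$ are
continuous in $u$, and polynomials are dense among the continuous functions
on the closure of $\Delta$. Uniqueness and weak continuity follow. \qed

\medskip
Define
\[
g_u(\nu)=\max\{\theta^\nu:\theta\in\supp\mu_u\},
\]
so that $g_u(k\nu)=g_u(\nu)^k$ for $k>0$. Under a probability measure, the
$L^k$ norms of a nonnegative continuous function increase to its maximum on
the support. Hence Equation~\ref{eq:mu} gives
\begin{equation} \label{eq:rate}
F(e^{kL_uN})^{1/k}\ \uparrow\ g_u(N)\qquad(k=1,2,\ldots).
\end{equation}
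Thus, $g_u(N)$ is determined by the vector $L_uN$. By clearing
denominators, we see that the same is true for rational $\nu\neq0$ in place
of $N$.

To extend this fact to real $\nu$, call a pair $(u,\nu)$ {\em regular} if
$\nu$ is strictly positive and the derivatives of $L_u\nu$ with respect to
$u$ and with respect to $\nu$ each have rank $d$.

\begin{lemma} \label{lem:reg}
The regular pairs form an open dense set. If $(u,\nu)$ and $(u',\nu')$ are
regular and $L_u\nu=L_{u'}\nu'$, then $g_u(\nu)=g_{u'}(\nu')$.
\end{lemma}

\noindent{\bf Proof:} Each rank condition fails on the zero set of an
analytic function, and the domain is connected. For the first claim, it
therefore suffices to show that each condition holds somewhere. Because
$L_{u_t}\delta_\one=\log t$, the derivative in $u$ has rank $d$ at
$(u_t,\delta_\one)$, and hence at $(u_t,\nu)$ for positive $\nu$ near
$\delta_\one$. Next, choose $y\in K$ with no vanishing interaction, and put
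$u=u_{e^{ky}}$. By Equation~\ref{eq:trop}, the columns of $L_u/k$ converge
to the vectors $y^R$, which span $\R^d$. So $L_u$ has rank $d$ for large
$k$.

For the second claim, choose positive rational vectors $\nu_j\to\nu$ and
$\nu'_j\to\nu'$. By the implicit function theorem, for large $j$ there are
$u'_j\to u'$ such that $L_{u'_j}\nu'_j=L_u\nu_j$. By the rational case,
\[
g_u(\nu_j)=g_{u'_j}(\nu'_j).
\]
The function $\theta^\nu$ is jointly continuous for positive $\nu$, so the
left side converges to $g_u(\nu)$. By weak continuity, every point of
$\supp\mu_{u'}$ is a limit of points of $\supp\mu_{u'_j}$. Hence the limit
of the right side is at least $g_{u'}(\nu')$. Exchanging the two pairs
gives equality. \qed

\begin{theorem} \label{thm:bound}
Given Assumptions~\ref{ass:coh} through \ref{ass:cont},
\begin{equation} \label{eq:bound}
F(t)\le\max_{S\in\cS}t^{c^S}\quad\mbox{for all }t\in T.
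\end{equation}
Furthermore, for every $u\in\Delta$, the measure $\mu_u$ is concentrated on
the finite set $\{u_S:S\in\cS\}$.
\end{theorem}

\noindent{\bf Proof:} We first show that every regular pair $(u_0,\nu_0)$
satisfies
\begin{equation} \label{eq:gbound}
g_{u_0}(\nu_0)\le\max_S\exp(c^S\cdot L_{u_0}\nu_0).
\end{equation}
We may assume that the left side is positive. Then $\supp\mu_{u_0}$ meets
$\Delta$. On positive vectors, $\log g_{u_0}$ is therefore finite, and it is
convex because it is a supremum of linear functions.

Choose open neighborhoods ${\cal O}$ of $u_0$ and ${\cal N}$ of $\nu_0$,
with ${\cal N}$ convex, such that all pairs in ${\cal O}\times{\cal N}$ are
regular. By Lemma~\ref{lem:reg}, the formula
\[
f(L_{u_0}\nu)=\log g_{u_0}(\nu),\qquad\nu\in{\cal N},
\]
defines a function on the open convex set $\Omega=L_{u_0}{\cal N}$. This
function is finite and convex. It is thus continuous, and differentiable at
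a dense set of points. Let $y\in\Omega$ be such a point, and put
$c=\nabla f(y)$.

Because $L_{u_0}$ has rank $d$, for every $u$ sufficiently near $u_0$ there
is a $\nu\in{\cal N}$ with $L_u\nu=y$. By Lemma~\ref{lem:reg},
$\log g_u(\nu')=f(L_u\nu')$ for all $\nu'$ near $\nu$. Let
$\theta\in\supp\mu_u$ attain $g_u(\nu)$. Since $g_u(\nu)>0$, the
distribution $\theta$ is positive. The function
\[
\nu'\mapsto f(L_u\nu')-\sum_\x\nu'(\x)\log\theta(\x)
\]
is nonnegative near $\nu$ and vanishes at $\nu$. Its gradient at $\nu$ is
therefore zero, which says that
\[
\theta(\x)=u[\x]^c\quad\mbox{for all }\x.
\]
But $\theta$ sums to one, and $c$ does not depend on $u$. So
Equation~\ref{eq:norm} holds in a neighborhood of $u_0$, and
Lemma~\ref{lem:prod} gives $c=c^S$ for some $S$. It follows that
$f(y)=\log\theta^\nu=c^S\cdot y$. Hence $f(y)\le\max_Sc^S\cdot y$ on a dense
subset of $\Omega$, and by continuity on all of $\Omega$. This proves
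Equation~\ref{eq:gbound}.

Now fix $t\in T$. By Lemma~\ref{lem:reg}, the pair $(u_t,\delta_\one)$ is a
limit of regular pairs $(u,\nu)$ with $\nu$ rational. The corresponding
vectors $t'=e^{L_u\nu}$ converge to $t$, so they eventually lie in $T$. Then
$L_{u_{t'}}\delta_\one=L_u\nu$, and Equations~\ref{eq:rate} and
\ref{eq:gbound} yield
\[
F(t')\le g_{u_{t'}}(\delta_\one)=g_u(\nu)\le\max_S(t')^{c^S}.
\]
Equation~\ref{eq:bound} follows from the continuity of $F$.

Finally, let $u\in\Delta$ and $\theta\in\supp\mu_u$ be arbitrary. By
Equations~\ref{eq:uS}, \ref{eq:rate}, and \ref{eq:bound}, we have
$\theta^N\le g_u(N)\le\max_S(u_S)^N$ for every nonzero count vector $N$.
Set $N(\x)=\lfloor j\theta(\x)\rfloor$, take $j$th roots, and let
$j\to\infty$. We find that $\theta^\theta\le(u_S)^\theta$ for some $S$.
That is, the relative entropy $\KL(\theta\|u_S)$ is at most zero, and so
$\theta=u_S$. \qed

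\section{The Construction of the Structure Prior} \label{sec:prior}

Theorem~\ref{thm:bound} has produced the structures. It remains to show
that their weights do not depend on $u$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}:} Fix $S\in\cS$, and define
the open convex cone
\[
K_S=\{y\in K:\ c^S\cdot y>c^{S'}\cdot y
\mbox{ for all }S'\in\cS\setminus\{S\}\}.
\]
This cone is not empty. Indeed, the numbers $t^{c^{S'}}$, $S'\in\cS$, are
distinct for $t$ in a dense subset $T_0$ of $T$. If $u=u_t$ with $t\in T_0$,
then the distributions $u_{S'}$ are distinct, because
$u_{S'}(\one)=t^{c^{S'}}$. For $S'\ne S$ we then have
$(c^S-c^{S'})\cdot L_uu_S=\KL(u_S\|u_{S'})>0$. That is,
\begin{equation} \label{eq:inKS}
L_uu_S\in K_S\qquad(u=u_t,\ t\in T_0).
\end{equation}

Suppose that $t=e^{L_uN}$ for some $u\in\Delta$ and count vector $N$, and
that $\log t\in K_S$. Then $(u_S)^N>(u_{S'})^N$ for all $S'\ne S$. By
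Equation~\ref{eq:mu} and Theorem~\ref{thm:bound},
\begin{equation} \label{eq:w}
w(t):=\lim_{k\to\infty}\frac{F(t^k)}{(t^{c^S})^k}=\mu_u(\{u_S\}),
\end{equation}
where $k$ runs through the integers. Every $t\in T$ with $\log t\in K_S$
has this form, with $u=u_t$ and $N=\delta_\one$. For this choice,
Equation~\ref{eq:w} can be written
\[
w(t)=\int\prod_{S'\ne S}
\frac{\theta(\one)-t^{c^{S'}}}{t^{c^S}-t^{c^{S'}}}\;d\mu_{u_t}(\theta).
\]
So $w$ is continuous, by Lemma~\ref{lem:mu}. Also, $w(t^j)=w(t)$ for all
positive integers $j$. We can therefore define a continuous function $W$ on
$K_S$ by
\[
W(y)=w(e^{ky}),
\]
where $k$ is any positive integer such that $e^{ky}\in T$. For all
$u\in\Delta$ and $\nu\ge0$ with $L_u\nu\in K_S$, we obtain
\begin{equation} \label{eq:W}
W(L_u\nu)=\mu_u(\{u_S\}).
\end{equation}
This follows from Equation~\ref{eq:w} when $\nu$ is rational, and then by
continuity for all $\nu$.

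We claim that $W$ is constant. Let $y\in K_S$, $R\subseteq V$, and $s>0$ be
such that $y+sy^R\in K_S$. Choose $\x$ with $R(\x)=R$, and put
$u=u_{e^{ky}}$. Apply Equation~\ref{eq:W} to $\nu=\delta_\one/k$ and to
$\nu=(\delta_\one+s\delta_\x)/k$. For large $k$, Equation~\ref{eq:trop}
shows that both choices are allowed, and we get
\[
W(y)=W\Bigl(y+\frac sk\log u[\x]\Bigr).
\]
Letting $k\to\infty$, we conclude that $W(y)=W(y+sy^R)$.

In other words, $W$ is unchanged when the interactions $\eta_A$ with
$A\subseteq R$ are all multiplied by $1+s$, provided that both points lie
in $K_S$. Exchanging the two points gives the same conclusion for positive
factors less than one. Recall that the matrix of the relation
$A\subseteq R$ is invertible. By performing one such operation for each
nonempty $R$, with factors near one, we can thus multiply the interactions
by arbitrary separate factors near one without leaving $K_S$. Consequently,
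$W$ is locally constant wherever no interaction vanishes. The hyperplanes
$\eta_A=0$ cut $K_S$ into finitely many convex pieces, so $W$ takes finitely
many values on a dense subset of $K_S$. Since $W$ is continuous and $K_S$ is
connected, $W$ is a constant. We call this constant $\pi_S$.

Now let $t\in T_0$ and $u=u_t$. By Equations~\ref{eq:inKS} and \ref{eq:W},
$\mu_u(\{u_S\})=\pi_S$ for every $S$. The points $u_S$ are distinct and
carry all the mass of $\mu_u$, so $\pi$ is a probability distribution.
Equation~\ref{eq:mu} with $N=\delta_\one$ gives
\begin{equation} \label{eq:F}
F(t)=\sum_{S\in\cS}\pi_S\,t^{c^S}.
\end{equation}
By continuity, Equation~\ref{eq:F} holds on all of $T$. Together with
Assumption~\ref{ass:suf} and Equation~\ref{eq:be}, it gives the stated
formula for every $\alpha$, $q$, and $D$. The weights are unique because
distinct Laurent monomials are linearly independent on the open set $T$.
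\qed

\medskip
A prior on joint distributions is determined by its marginal likelihoods,
because these are its moments. Thus, Theorem~\ref{thm:main} identifies the
prior behind the rule as well. A user who satisfies our assumptions acts as
if a structure were drawn from $\pi$, and its local distributions were then
drawn independently from Dirichlet distributions with parameters
$\alpha q(x_i,\x_{\Pa_i})$. In this sense, parameter independence, prior
modularity, and likelihood equivalence for incomplete structures are
consequences of subset sufficiency.

Restrictions on the rule now translate into restrictions on the graphs.

\begin{corollary} \label{cor:sparse}
Suppose that Assumptions~\ref{ass:coh} through \ref{ass:cont} hold.
\begin{enumerate}
\item[(i)] If $F$ depends only on the $t_Y$ with $|Y|\le k+1$, then $\pi$
is concentrated on structures in which every node has at most $k$ parents.
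\item[(ii)] If $F$ is nondecreasing in every coordinate, then $\pi$ is
concentrated on disjoint unions of complete structures.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof:} By Equation~\ref{eq:F},
$t_Y\,\partial F/\partial t_Y=\sum_S\pi_Sc^S_Yt^{c^S}$. In (i), this sum
vanishes for $|Y|>k+1$, so $\pi_Sc^S_Y=0$ for all $S$ and all such $Y$. But
a largest set of the form $\Pa_i\cup\{i\}$ is not a parent set, and hence
has a positive exponent in $c^S$. In (ii), the sum is nonnegative.
Evaluating it at $t=e^{jy}$ with $y\in K_S$ and letting $j\to\infty$, we get
$\pi_Sc^S_Y\ge0$. When $\pi_S>0$, the exponents $c^S_Y$ are thus nonnegative
integers that sum to one over the sets containing any given node. The sets
with exponent one partition $V$, and $c^S$ is the vector of the disjoint
union of complete structures on these sets. \qed

\medskip
For $k=1$, part (i) says that the averages over trees studied by Meil\u{a}
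and Jaakkola (2006), extended to forests and arbitrary weights, are the
only coherent continuous rules based on single variables and pairs.

\section{From Coherence to Subcoherence} \label{sec:sub}

For coding and for sequential testing, it is enough that predictions sum to
at most one. Call a rule {\em subcoherent} if it satisfies
Assumption~\ref{ass:coh} with ``$\le$'' in the displayed equation. For
example, a weighted geometric mean of the $p(D|S^h)$ is subcoherent by
H\"older's inequality. Such a rule offers no gain, because it never exceeds
the corresponding model average. We now ask whether every subcoherent
product rule is dominated in this way.

By Equation~\ref{eq:update}, the rule $t^c$ is subcoherent if and only if
$\sum_\x u[\x]^c\le1$ on $\Delta$. For a distribution $\nu$, let $H_Y(\nu)$
be the entropy of its marginal on $Y$. An {\em up-set} is a family of
nonempty subsets of $V$ that is closed under taking supersets.

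\begin{theorem} \label{thm:sub}
The product rule $t^c$ is subcoherent if and only if
\begin{enumerate}
\item[(a)] $\sum_{Y\in{\cal U}}c_Y\ge0$ for every up-set ${\cal U}$, and
\item[(b)] $\sum_Yc_YH_Y(\nu)\ge H_V(\nu)$ for every joint distribution
$\nu$ of $X_1,\ldots,X_n$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Suppose that the rule is subcoherent. Then $t^c\le1$
on $T$, and so $c\cdot y\le0$ on $K$ by Lemma~\ref{lem:T}. The closure of
$K$ contains the negative of the indicator vector of every up-set, which
gives (a). For $\nu\in\Delta$, Jensen's inequality gives
\[
H_V(\nu)-\sum_Yc_YH_Y(\nu)
=\sum_\x\nu(\x)\log\frac{\nu[\x]^c}{\nu(\x)}
\le\log\sum_\x\nu[\x]^c\le0.
\]
Condition (b) follows for all $\nu$ by continuity.

Conversely, fix $u\in\Delta$, and put $Z=\sum_\x u[\x]^c$ and
$\nu(\x)=u[\x]^c/Z$. Let $\kappa_Y$ be the relative entropy of the marginal
of $\nu$ on $Y$ with respect to that of $u$. Then
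\[
\log Z=H_V(\nu)-\sum_Yc_YH_Y(\nu)-\sum_Yc_Y\kappa_Y.
\]
The vector $\kappa$ is nonnegative and nondecreasing in $Y$, so it is a
nonnegative combination of indicator vectors of up-sets. Hence (a) and (b)
imply $\log Z\le0$. \qed

\medskip
The argument is a form of the duality between functional and entropy
inequalities (e.g., Carlen and Cordero-Erausquin, 2009). A related transfer
from entropies to code lengths is due to Hammer et al.\ (2000).

Call $c$ {\em balanced} if $\sum_{Y\ni i}c_Y=1$ for every $i$, so that each
variable is counted once. Studen\'y and Vomlel (2011) verify that, for
$n\le4$, the convex hull of the vectors $c^S$ consists of the balanced
vectors that satisfy (a) and
\begin{equation} \label{eq:submod}
c\cdot\rho\ge\rho_V\quad
\mbox{for every submodular $\rho$ with $\rho_\emptyset=0$}
\end{equation}
(see also Studen\'y and Haws, 2011, Section 3.2.1). Theorem~\ref{thm:sub}
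requires Equation~\ref{eq:submod} only for entropy functions. The
difference first matters with four variables.

For disjoint sets $A$, $B$, and $C$, put
\[
b(A,B|C)=\delta_{A\cup C}+\delta_{B\cup C}-\delta_{A\cup B\cup C}-\delta_C,
\]
where we omit $C$ if it is empty. The inner product of this vector with an
entropy function is a conditional mutual information, and $t^{b(A,B|C)}$ is
the Bayes factor for the corresponding conditional independence. Let
\[
z=b(1,2)+b(1,\{3,4\})+3\,b(3,4|1)+b(3,4|2)-2\,b(3,4).
\]
The inequality of Zhang and Yeung (1998) states that
$\sum_Yz_YH_Y(\nu)\ge0$ for every discrete distribution $\nu$.

\begin{theorem} \label{thm:zy}
If $n\le3$, then every balanced subcoherent product rule is bounded above by
a model average. If $n\ge4$, then $c=\delta_V+z/8$ is balanced and $t^c$ is
subcoherent, but for every fixed $\alpha$ and $q$ there are $\lambda>0$ and
samples $D_m$ of size $m$ such that, for all large $m$,
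\[
t(D_m)^c\ \ge\ m^\lambda\,\max_Sp(D_m|S^h).
\]
\end{theorem}

\noindent{\bf Proof:} For $n=3$ and balanced $c$, Equation~\ref{eq:submod}
reduces to five inequalities (Studen\'y and Haws, 2011, Example 5). In the
notation of Lemma~\ref{lem:prod}, they are $\gamma_{\{i,j\}}\le1$ for the
three pairs, $\sum_Yc_Y\ge1$, and $c_V\le1$. These are the instances of (b)
in which, respectively, two variables equal one fair bit and the third is
constant, all three equal one fair bit, and one variable is the parity of
two independent fair bits. For $n=2$ only the first kind is needed, and
$n=1$ is trivial. Thus $c=\sum_S\pi_Sc^S$ for some distribution $\pi$, and
the inequality of arithmetic and geometric means gives
$t^c\le\sum_S\pi_St^{c^S}$.

Now let $n\ge4$ and $c=\delta_V+z/8$. Each vector $b(A,B|C)$ sums to zero
over the sets containing a given node, so $c$ is balanced. Its sum over an
up-set is $-1$, $0$, or $1$, so the sum of $z$ over an up-set is at least
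$-8$. Every nonempty up-set contains $V$, and (a) follows. Condition (b) is
the Zhang--Yeung inequality. By Theorem~\ref{thm:sub}, the rule is
subcoherent.

We use the standard submodular function that violates this inequality. Let
$\rho_Y$ depend only on $Y'=Y\cap\{1,2,3,4\}$. It equals 0 if $Y'$ is empty,
2 if $Y'$ is a singleton, 3 if $Y'$ is a pair other than $\{1,2\}$, and 4
otherwise. Direct substitution gives $z\cdot\rho=-1$. Submodularity gives
$c^S\cdot\rho\ge\rho_V$, because replacing each parent set by the set of all
predecessors in an ordering consistent with $S$ can only decrease the sum.
Therefore,
\begin{equation} \label{eq:gap}
(c^S-c)\cdot\rho\ge1/8\quad\mbox{for all }S.
\end{equation}

It remains to find samples whose log marginal likelihoods reproduce $\rho$.
Let $r_Y=\prod_{i\in Y}r_i$ and $d_A=\prod_{i\in A}(r_i-1)$, so that
$r_Y-1=\sum_{\emptyset\ne A\subseteq Y}d_A$. Let $\eta_A$ be the
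interactions of $\rho$. Choose $\epsilon>0$ so small that every
$a_A=(d_A-2\epsilon\eta_A)^{1/2}$ is real. Let $\chi_i$ be a function of
$x_i$ with mean zero and variance one under the uniform distribution. For
large $m$, choose $D_m$ with empirical distribution
\[
\nu_m(\x)=\frac1{r_V}\left(1+\sqrt{\frac{\log m}{m}}\
\sum_{A\ne\emptyset}a_A\prod_{i\in A}\chi_i(x_i)\right)+O(1/m).
\]
The products $\prod_{i\in A}\chi_i$ are orthonormal. Expanding the entropy
to second order, we get
\[
mH_Y(\nu_m)=m\log r_Y-\frac{\log m}2
\sum_{\emptyset\ne A\subseteq Y}a_A^2+O(1).
\]
Stirling's formula, applied to Equation~\ref{eq:t}, then gives
\begin{eqnarray*}
\log t_Y(D_m)&=&-mH_Y(\nu_m)-\frac{r_Y-1}2\log m+O(1)\\
&=&-m\log r_Y-\epsilon\rho_Y\log m+O(1).
\end{eqnarray*}
Because $c$ and $c^S$ are both balanced, the terms $m\log r_Y$ cancel in
$(c-c^S)\cdot\log t(D_m)$. By Equation~\ref{eq:gap}, this quantity is at
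least $(\epsilon/8)\log m+O(1)$. Any positive $\lambda<\epsilon/8$ has the
required property. \qed

\section{Discussion}

Heckerman and Geiger introduced Equation~\ref{eq:be} as a short cut for
computing marginal likelihoods. Theorem~\ref{thm:main} shows that the
availability of such a short cut characterizes Bayesian networks. For
instance, suppose that a user wishes to give positive probability to
distributions that are faithful to a chordless undirected cycle. Then no
continuous formula in the subset marginal likelihoods, valid for all
priors, can give this user's marginal likelihood. A user who accepts
subcoherence has more freedom. By Theorems~\ref{thm:bound} and
\ref{thm:zy}, such a user can sometimes do better than the best structure,
which a rule satisfying our three assumptions never does.

Assumption~\ref{ass:suf} excludes some reasonable methods. It does not allow
the structure prior to change with the prior network. Nor does it allow $F$
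to depend directly on the sample size, which would admit further rules,
such as the uniform distribution on samples. On the other hand, the proof
needs the assumptions only for an unbounded set of effective sample sizes.

We have not determined whether a single effective sample size suffices, or
whether continuity can be dropped. We have also not treated the
linear-regression case. Averages of Equation~\ref{eq:be} remain coherent
under normal--Wishart priors, but our proof of the converse uses the fact
that the vectors $t(D)$ fill an open set. In that case, they depend on only
$O(n^2)$ real parameters for each sample size, so a different argument
would be needed.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small

\item Acz\'el, J. and Wagner, C. (1980). A characterization of weighted
arithmetic means. {\em SIAM Journal on Algebraic and Discrete Methods},
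1:259--260.

\item Andrews, B., Cooper, G., Richardson, T., and Spirtes, P. (2022). The
m-connecting imset and factorization for ADMG models. arXiv:2207.08963.

\item Carlen, E. and Cordero-Erausquin, D. (2009). Subadditivity of the
entropy and its relation to Brascamp--Lieb type inequalities.
{\em Geometric and Functional Analysis}, 19:373--405.

\item Diaconis, P. and Freedman, D. (1984). Partial exchangeability and
sufficiency. In {\em Statistics: Applications and New Directions}. Indian
Statistical Institute.

\item Duarte, E., Marigliano, O., and Sturmfels, B. (2021). Discrete
statistical models with rational maximum likelihood estimator.
{\em Bernoulli}, 27:135--154.

\item Geiger, D. and Heckerman, D. (1997). A characterization of the
Dirichlet distribution through global and local parameter independence.
{\em Annals of Statistics}, 25:1344--1369.

\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed
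acyclic graphical models and the characterization of several probability
distributions. {\em Annals of Statistics}, 30:1412--1440.

\item Guo, S., T\'oth, V., Sch\"olkopf, B., and Husz\'ar, F. (2023). Causal
de Finetti: On the identification of invariant causal structure in
exchangeable data. In {\em Advances in Neural Information Processing
Systems 36}.

\item Hammer, D., Romashchenko, A., Shen, A., and Vereshchagin, N. (2000).
Inequalities for Shannon entropy and Kolmogorov complexity. {\em Journal of
Computer and System Sciences}, 60:442--464.

\item Heckerman, D. and Geiger, D. (1995). Likelihoods and parameter priors
for Bayesian networks. Revised 2021, arXiv:2105.06241.

\item Heckerman, D., Geiger, D., and Chickering, D. (1995). Learning
Bayesian networks: The combination of knowledge and statistical data.
{\em Machine Learning}, 20:197--243.

\item Hu, Z. and Evans, R. (2022). Towards standard imsets for maximal
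ancestral graphs. arXiv:2208.10436.

\item Huh, J. (2014). Varieties with maximum likelihood degree one.
{\em Journal of Algebraic Statistics}, 5:1--17.

\item Lauritzen, S. (1988). {\em Extremal Families and Systems of
Sufficient Statistics}. Springer.

\item McConway, K. (1981). Marginalization and linear opinion pools.
{\em Journal of the American Statistical Association}, 76:410--414.

\item Meil\u{a}, M. and Jaakkola, T. (2006). Tractable Bayesian learning of
tree belief networks. {\em Statistics and Computing}, 16:77--92.

\item Ressel, P. (1985). De Finetti-type theorems: An analytical approach.
{\em Annals of Probability}, 13:898--922.

\item Rusakov, D. and Geiger, D. (2001). On parameter priors for discrete
DAG models. In {\em Proceedings of the Eighth International Workshop on
Artificial Intelligence and Statistics}, pages 259--264.

\item Studen\'y, M. (2005). {\em Probabilistic Conditional Independence
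Structures}. Springer.

\item Studen\'y, M. and Haws, D. (2011). On polyhedral approximations of
polytopes for learning Bayes nets. arXiv:1107.4708.

\item Studen\'y, M., Hemmecke, R., and Lindner, S. (2010). Characteristic
imset: A simple algebraic representative of a Bayesian network structure.
In {\em Proceedings of the Fifth European Workshop on Probabilistic
Graphical Models}.

\item Studen\'y, M. and Vomlel, J. (2011). On open questions in the
geometric approach to structural learning Bayesian nets.
{\em International Journal of Approximate Reasoning}, 52:627--640.

\item Varin, C., Reid, N., and Firth, D. (2011). An overview of composite
likelihood methods. {\em Statistica Sinica}, 21:5--42.

\item Zabell, S. (1982). W. E. Johnson's ``sufficientness'' postulate.
{\em Annals of Statistics}, 10:1090--1099.

\item Zhang, Z. and Yeung, R. (1998). On characterization of entropy
function via information inequalities. {\em IEEE Transactions on
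Information Theory}, 44:1440--1452.

\end{list}

\end{document}
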